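# A square-root law for the parallel evaluation of products of resolvents and proximal mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-step algorithms pass a point through a long chain of mappings, each of which waits for the preceding one. We show that, in a real Hilbert space, a chain of $n$ steps can be reproduced to relative accuracy $\varepsilon$ in $O(\sqrt{n\ln(n/\varepsilon)})$ rounds of $n$ simultaneous evaluations. Each step must be a proximal mapping, a convex gradient step bounded away from the stability limit, or a resolvent that is available for every parameter. The steps may all be different, and none has to be a contraction.

For products of projections, of such resolvents, or of proximal mappings, with a common fixed point in $\ell^2$, we determine the least error attainable in a given number of rounds within a factor $8n^3$. When $\ln n\ll\ln(1/\varepsilon)\ll n$, the optimal number of rounds is asymptotic to $\sqrt{2n\ln(1/\varepsilon)}$ in the first two cases and to $2\sqrt{n\ln(1/\varepsilon)}$ in the third. In the same range, forward steps of general inverse strongly monotone mappings require at least $\lfloor n/2\rfloor$ rounds. The upper bound extends to the algorithm of Ceng, Latif and Al-Mazrooei when its steps are of the above kinds.

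*Keywords:* Multi-step iterative algorithm, resolvent, proximal mapping, cyclic projections, parallel complexity, lower bound.

*2020 MSC:* 47H05, 47H09, 47J25, 65Y05, 68Q17.

## 1. Introduction

Algorithms for common solutions of equilibrium problems, variational inclusions and variational inequalities are often built by composing one mapping for each problem. The resulting compositions are long and appear to be inherently sequential. We ask whether they really are, and begin by describing the objects involved.

Let $H$ be a real Hilbert space. We write $P_C$ for the projection onto a nonempty closed convex set $C$, and $J_{R,\lambda}=(I+\lambda R)^{-1}$ for the resolvent of a maximal monotone operator $R$. A *proximal mapping* is a mapping $J_{\partial\psi,1}$ with $\psi$ proper, convex and lower semicontinuous.

**Multi-step Algorithm for Common Solutions.**

Ceng, Latif and Al-Mazrooei [7] studied the strong convergence of

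$$
\begin{cases}
u_j=T^{(\Theta_M,\varphi_M)}_{r_{M,j}}(I-r_{M,j}A_M)\cdots T^{(\Theta_1,\varphi_1)}_{r_{1,j}}(I-r_{1,j}A_1)x_j,\\
v_j=J_{R_N,\lambda_{N,j}}(I-\lambda_{N,j}B_N)\cdots J_{R_1,\lambda_{1,j}}(I-\lambda_{1,j}B_1)u_j,\\
x_{j+1}=P_C\big[\alpha_j\gamma f(x_j)+\beta_jx_j+((1-\beta_j)I-\alpha_jV)W_jGv_j\big].
\end{cases}\tag{1.1}
$$

Here $T_r^{(\Theta,\varphi)}$ is the resolvent of a mixed equilibrium problem and $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$. The mappings $A_k,B_i,F_1,F_2$ are inverse strongly monotone, $f$ is Lipschitz, and $V$ is bounded, linear and strongly positive. The $W$-mapping $W_j=U_{j,1}$ is formed from nonexpansive mappings $T_i$ by

$$U_{j,j+1}=I,\qquad U_{j,i}=\lambda_iT_iU_{j,i+1}+(1-\lambda_i)I.$$

As written, $n$ iterations of (1.1) take more than $2(M+N)n$ consecutive evaluations.

**Multi-step Schemes.**

A *step* is a mapping $S=(1-\theta)I+\theta J$, where $J=J_{R,1}$ and $0<\theta<2$. We distinguish two types.

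- It is of *resolvent type* if $J_{R,\lambda}$ can be evaluated for every $\lambda>0$.
- It is of *proximal type* if $J$ is a proximal mapping. In this case only $J$ itself has to be available.

Projections are of both types, and convex gradient steps are of proximal type. A *scheme* is a recursion

$$y_k=b_k+\sum_{j<k}p_{kj}x_j,\qquad x_k=S_ky_k,\qquad k=1,\dots,n,\tag{1.2}$$

with known $b_k\in H$ and known real coefficients such that $\sum_j|p_{kj}|\le1$. The basic example is the *product* $x_k=S_k\cdots S_1x_0$.

**Problem to be considered.**

In one *round*, a method chooses finitely many evaluations of the given mappings and then receives all their values. Its choices may depend only on earlier rounds.

**Problem 1.1.** How many rounds are needed to compute the points of (1.2) to a prescribed accuracy?

*Remark 1.2.* Problem 1.1 asks for the iterates themselves, which depend on the order of the steps. It is therefore not answered by designing a different, simultaneous algorithm for the same solution set, as in [2, 5].

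For the powers of one self-adjoint linear contraction, $O(\sqrt{n\ln(1/\varepsilon)})$ evaluations suffice, by the Chebyshev expansion used by Newman and Rivlin [19] and Carne [6]. Affine recursions can also be parallelized through matrix products [12]. For nonlinear recursions there are several time-parallel methods [10]. Parareal [15] uses a sequential coarse model, and the fast convergence of Newton-type methods rests on derivatives and contraction [11]. The bounds for Picard iteration grow linearly with the time horizon [1]. We know of no earlier determination of the number of rounds for products of convex projections or proximal mappings.

We give an algorithm whose number of rounds is, up to logarithms, the square root of the depth of the scheme (Theorem 3.3). For products with a common fixed point in $\ell^2$ we prove matching lower bounds, valid for randomized methods with any finite number of evaluations per round (Theorem 3.4). In the range $\ln n\ll\ln(1/\varepsilon)\ll n$, the outcome is as follows.

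| Factors of the product | Least number of rounds |
|---|---|
| Projections, or resolvents with a free parameter | $\sim\sqrt{2n\ln(1/\varepsilon)}$ |
| Proximal mappings with a fixed parameter | $\sim2\sqrt{n\ln(1/\varepsilon)}$ |
| Arbitrary firmly nonexpansive mappings | at least $\lfloor n/2\rfloor$ |

Theorem 3.6 applies the method to (1.1). The origins of the techniques are described in Remark 3.8.

## 2. Preliminaries

Recall that $A$ is $\zeta$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\zeta\|Ax-Ay\|^2$ for all $x,y$. The first two lemmas identify the factors of (1.1) as steps.

**Lemma 2.1** ([17])**.** *A mapping on $H$ is a proximal mapping if and only if it is nonexpansive and is the gradient of a convex function.*

Thus, if $A$ is the gradient of a convex function on $H$ and is $\zeta$-inverse strongly monotone, then $I-\nu A$ is of proximal type for $0<\nu<2\zeta$. One takes $J=I-\zeta A$ and $\theta=\nu/\zeta$.

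**Lemma 2.2** (cf. [3])**.** *Let $\Theta(u,v)+\Theta(v,u)\le0$ on $C\times C$, and let $\varphi:C\to\mathbb R\cup\{+\infty\}$. Suppose that for all $r>0$ and $x\in H$ there is a point $u=T_r^{(\Theta,\varphi)}x\in\operatorname{dom}\varphi$ with*

$$\Theta(u,v)+\varphi(v)-\varphi(u)\ge r^{-1}\langle x-u,v-u\rangle\quad\text{for all }v\in C.$$

*Then $T_r^{(\Theta,\varphi)}=J_{R,r}$ for a maximal monotone operator $R$ that does not depend on $r$.*

*Proof.* For $u\in\operatorname{dom}\varphi$, let $Ru$ consist of all $g$ such that $\Theta(u,v)+\varphi(v)-\varphi(u)\ge\langle g,v-u\rangle$ for every $v\in C$. Adding two such inequalities shows that $R$ is monotone. The hypothesis says that $x\in u+rRu$. Hence $I+rR$ is onto, and $R$ is maximal. □

Sufficient conditions for the solvability assumption are listed in [7, Proposition 2.13].

**Lemma 2.3.** *Let $0<q<1$. The inequality*

$$\|\omega u+g\|^2-q^2\|\omega u-g\|^2\le c\big(\|u+g\|^2-\rho^2\|u+(1-\theta)g\|^2\big)\tag{2.1}$$

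*holds for all $u,g\in H$ in each of the following cases:*

(a) $\theta=1$, $\ \omega=\dfrac{1-q^2}{1+q^2}$, $\ \rho=\dfrac{2q}{1+q^2}$, $\ c=1-q^2$;

(b) $\theta=1$, $\ \omega=1-q^2$, $\ \rho=2q-q^2$, $\ c=\dfrac{2(1-q^2)}{2-q}$;

(c) $0<\kappa\le\frac13$, $\ 0<\theta\le2-3\kappa$, $\ 0<\omega\le\frac12$, *and*

$$q^2=\frac{1-\kappa\omega}{1+\kappa\omega},\qquad \rho^2=1-2\kappa\theta\omega^2,\qquad c=\frac{\omega(1+q^2)}{\theta}.$$

*Proof.* Put $y=u+g$ and $x=u+(1-\theta)g$. The left side of (2.1) is

$$Q=(1-q^2)\big(\omega^2\|u\|^2+\|g\|^2\big)+2\omega(1+q^2)\langle u,g\rangle .$$

In case (a) we have $\omega^2+\rho^2=1$, and (2.1) is an identity.

In case (b), $Q=\omega(\|y+q^2u\|^2-4q^2\|u\|^2)$. Since $\rho+q^2=2q$, the Cauchy–Schwarz inequality gives

$$\|y+q^2u\|^2\le2q\big(\rho^{-1}\|y\|^2+q^2\|u\|^2\big).$$

Hence $Q\le(2q\omega/\rho)(\|y\|^2-\rho^2\|u\|^2)$.

In case (c), $1-q^2=\kappa\omega(1+q^2)$ and $\|u\|^2\le2\|x\|^2+2\|g\|^2$. Therefore

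$$Q\le\omega(1+q^2)\big(2\kappa\omega^2\|x\|^2+3\kappa\|g\|^2+2\langle u,g\rangle\big).$$

Now use $3\kappa\le2-\theta$ and $\|y\|^2-\|x\|^2=2\theta\langle u,g\rangle+\theta(2-\theta)\|g\|^2$. □

The optimal errors will be described by the numbers

$$\Phi(n,j)=2^{-n}\binom{n}{\lceil (n+j)/2\rceil},\qquad \Psi(n,j)=2^{j-2n}\binom{2n-j}{n},\qquad 0\le j\le n.$$

Both are set equal to zero for $j>n$. Stirling's formula gives, uniformly for $j\le n/2$,

$$
\begin{aligned}
\ln\Phi(n,j)&=-\frac{j^2}{2n}-\frac{\ln n}2+O\Big(1+\frac{j^3}{n^2}\Big),\\
\ln\Psi(n,j)&=-\frac{j^2}{4n}-\frac{\ln n}2+O\Big(1+\frac{j^3}{n^2}\Big).
\end{aligned}\tag{2.2}
$$

**Lemma 2.4.** *Let $1\le t<n$. Each of the following holds for some $q\in(0,1)$ with $1-q^2\ge1/(2n)$:*

(a) $q^t\big(\frac{1+q^2}{2q}\big)^n\le2n^2\Phi(n,t+1)$;

(b) $q^t(2q-q^2)^{-n}\le2n^2\Psi(n,t+1)$.

*Proof.* For $0<i<m$, the binomial distribution with parameters $m$ and $i/m$ has its mode at $i$. Hence

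$$Z(m,i):=2^{-m}(i/m)^{-i}(1-i/m)^{-(m-i)}\le(m+1)2^{-m}\binom mi .$$

(a) Let $i=\lfloor(n+t)/2\rfloor$. Then $n/2\le i<n$ and $\Phi(n,t+1)=2^{-n}\binom n{i+1}$, so that $Z(n,i)\le n(n+1)\Phi(n,t+1)$.

If $2i>n$, take $q^2=(n-i)/i$. Then $1-q^2\ge1/n$. Since $t\ge2i-n$, the left side of (a) is at most $Z(n,i)$.

If $2i=n$, then $Z(n,i)=1$, so the right side of (a) is at least $4/3$. With $q^2=1-1/(2n)$, the left side is at most $q^{-n}\le4/3$.

(b) Take $q=2(n-t)/(2n-t)$, so that $1-q\ge1/(2n)$. The left side of (b) equals $Z(2n-t,n)\le2n\Psi(n,t)$. Finally, $\Psi(n,t)/\Psi(n,t+1)=1/q\le n$. □

For the lower bounds we take $H=\ell^2$. A randomized method chooses its evaluations and its output $\hat x$ as measurable functions of a random seed and the previous answers. The next lemma adapts the device of revealing one direction per round [18, 21].

**Lemma 2.5.** *Let $0<\delta<1$. Suppose that every orthonormal system $e_0,\dots,e_n$ in $\ell^2$ determines continuous mappings $S_k$ and $S_{k,j}$ $(1\le k,j\le n)$, where $S_{k,j}$ depends only on $e_0,\dots,e_j$ and*

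$$S_kz=S_{k,j}z\quad\text{whenever }|\langle z,e_i\rangle|\le\delta\text{ for all }i\ge j.\tag{2.3}$$

*Then, for every randomized method with $t<n$ rounds, there is a system for which the method, given $x_0=e_0$, satisfies*

$$\mathbb E\|\hat x-S_n\cdots S_1e_0\|\ge(1-\delta)\big(\langle S_n\cdots S_1e_0,e_{t+1}\rangle-\delta\big).$$

*Proof.* We take $e_j$ to be the standard basis vector of index $i_j$, where $0=i_0<i_1<\cdots$. Consider an auxiliary run in which round $j$ is answered by the mappings $S_{k,j}$. Regard the output as the only point of round $t+1$.

Once $e_0,\dots,e_{j-1}$ are fixed, the points of round $j$ form a well-defined finite random subset of $\ell^2$. Choose $i_j$ so large that, with probability at least $1-\delta/n$, all their coordinates of index at least $i_j$ have modulus at most $\delta$. Do this for $j\le t+1$, and choose the remaining indices in any increasing way.

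With probability at least $1-\delta$, all these events occur. In that case (2.3) shows, by induction on the rounds, that the true run equals the auxiliary run. In particular $|\langle\hat x,e_{t+1}\rangle|\le\delta$, and the estimate follows. □

## 3. Algorithm and Convergence Results

The algorithm replaces each $J_k$ by an affine model with a scalar slope. It runs the whole scheme on the models, and then corrects all the models at once.

**Algorithm 3.1.** Consider (1.2), where each $S_k=(1-\theta_k)I+\theta_kJ_k$, $J_k=J_{R_k,1}$, is of resolvent or proximal type. Choose $a\in H$ and $\omega\in(0,1)$. In round 1, compute

$$z_k^1=J_ka,\qquad r_k^1=(1+\omega)z_k^1-a\qquad(1\le k\le n).$$

For $t=1,2,\dots$, alternate the following operations.

*Sweep $t$.* For $k=1,\dots,n$, put

$$
\begin{aligned}
y_k^t&=b_k+\sum_{j<k}p_{kj}x_j^t, & u_k^t&=\frac{y_k^t+r_k^t}{1+\omega},\\
x_k^t&=(1-\theta_k)y_k^t+\theta_ku_k^t, & s_k^t&=2\omega u_k^t-r_k^t .
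\end{aligned}
$$

*Round $t+1$.* Simultaneously for all $k$, put $r_k^{t+1}=2d_k^{t+1}-s_k^t$, where

$$
\begin{cases}
z_k^{t+1}=J_{R_k,1/\omega}(s_k^t/\omega),\quad d_k^{t+1}=\omega z_k^{t+1}&\text{(resolvent type)},\\[2pt]
z_k^{t+1}=J_k\big(s_k^t+(1-\omega)z_k^t\big),\quad d_k^{t+1}=z_k^{t+1}-(1-\omega)z_k^t&\text{(proximal type)}.
\end{cases}
$$

The points $x_k^t$ are available after $t$ rounds. A sweep evaluates none of the mappings. It forms linear combinations of the $b_k$ and $r_k^t$ with scalar coefficients that can be computed in advance, so it needs only $O(\log n)$ levels of vector additions. For a product it is a weighted prefix sum.

For approximations $v^1,v^2,\dots$ of a vector $v$, and a given $q\in(0,1)$, write

$$[v]=\Big(\sum_{t\ge1}q^{-2t}\|v^t-v\|^2\Big)^{1/2}.$$

This quantity obeys the triangle inequality, and $\|v^t-v\|\le q^t[v]$. Using a value from the preceding sweep would multiply it by $1/q$ at every step. The next result shows that our models multiply it only by $1/\rho=1+O((1-q)^2)$. This is the source of the square root.

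**Proposition 3.2.** *Fix $k$, and suppose that (2.1) holds with $\theta=\theta_k$ and $c>0$. If $S_k$ is treated as a step of proximal type, suppose also that $q^2\ge1-\omega$. Then, however the inputs $y_k^t$ are produced,*

$$\rho^2[x_k]^2\le[y_k]^2+\frac2c\|y_k-a\|^2.\tag{3.1}$$

*Proof.* Drop the index $k$, and put

$$u=Jy,\qquad g=y-u\in Ru,\qquad r=\omega u-g,\qquad s=\omega u+g.$$

For the resolvent type let $D\equiv0$. For the proximal type, with $R=\partial\psi$, let

$$D(z)=\psi(z)-\psi(u)-\langle g,z-u\rangle.$$

In both cases $D$ is convex and nonnegative, and $D(u)=0$. Set $L^t=\|r^t-r\|^2+4D(z^t)$.

**Step 1.** We show that

$$L^{t+1}\le\|s^t-s\|^2+4q^2D(z^t).\tag{3.2}$$

For both types, $g'=s^t-d^{t+1}$ belongs to $Rz^{t+1}$. Since $s^t=d^{t+1}+g'$ and $r^{t+1}=d^{t+1}-g'$,

$$\|s^t-s\|^2-\|r^{t+1}-r\|^2=4\langle g'-g,\,d^{t+1}-\omega u\rangle .$$

For the resolvent type, the right side is nonnegative by monotonicity. For the proximal type, $g'-g\in\partial D(z^{t+1})$ and $d^{t+1}-\omega u=z^{t+1}-\big((1-\omega)z^t+\omega u\big)$. The inner product is therefore at least

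$$D(z^{t+1})-D\big((1-\omega)z^t+\omega u\big)\ge D(z^{t+1})-(1-\omega)D(z^t).$$

This proves (3.2).

**Step 2.** We show that

$$L^{t+1}\le q^2L^t+c\big(\|y^t-y\|^2-\rho^2\|x^t-x\|^2\big).\tag{3.3}$$

With $g^t=y^t-u^t$, the formulas of the sweep read

$$r^t=\omega u^t-g^t,\qquad s^t=\omega u^t+g^t,\qquad x^t=u^t+(1-\theta)g^t.$$

Apply (2.1) to $u^t-u$ and $g^t-g$, and combine the result with (3.2).

**Step 3.** We show that $L^1\le2\|y-a\|^2$. Put $v=z^1-u$ and $v'=a-z^1-g$. Then $v+v'=a-y$ and $0\le D(z^1)\le\langle v,v'\rangle$. Hence

$$L^1\le\|\omega v-v'\|^2+4\langle v,v'\rangle\le\|v\|^2+\|v'\|^2+4\langle v,v'\rangle\le2\|v+v'\|^2.$$

Multiplying (3.3) by $q^{-2t}$ and summing over $t\ge1$ now gives (3.1). □

The *depth* of (1.2) is $\tau=\max_k\tau_k$, where

$$\tau_k=\theta_k+\max\{\tau_j:j<k,\ p_{kj}\ne0\},\qquad\max\emptyset=0.$$

Thus $\tau<2n$, and short steps count only in proportion to their length.

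**Theorem 3.3.** *Let every step of (1.2) be of resolvent or proximal type, with $\theta_k\le2-3\kappa$ for some $\kappa\in(0,\frac13]$. Put $\Delta=\max_k\|y_k-a\|$. Given $t\ge1$, run Algorithm 3.1 with $\omega=\min\{\frac12,\frac t{4\tau}\}$. Then*

$$\max_k\|x_k^t-x_k\|\le6n^{3/2}\Delta\exp\Big(-\frac\kappa8\min\Big\{2t,\frac{t^2}{\tau}\Big\}\Big).$$

*In particular, for $0<\varepsilon\le\frac12$ and $\ell=\ln(n/\varepsilon)$, all the $x_k$ are obtained within $\varepsilon\Delta$ in $O(\sqrt{\tau\ell}+\ell)$ rounds of $n$ evaluations. The implied constant depends only on $\kappa$.*

*Proof.* Use the constants of Lemma 2.3(c). They satisfy

$$q^2\ge1-\omega,\qquad q\le e^{-\kappa\omega},\qquad c\ge\omega/2,\qquad \rho^{-1}\le e^{2\kappa\theta_k\omega^2}.$$

With $\Delta_0=2\Delta/\sqrt\omega$, Proposition 3.2 gives

$$[x_k]\le e^{2\kappa\theta_k\omega^2}\big([y_k]+\Delta_0\big).\tag{3.4}$$

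Also $[y_k]\le\sum_j|p_{kj}|[x_j]$. By induction, $[x_k]\le k\Delta_0e^{2\kappa\omega^2\tau_k}$. Since $2\omega\tau\le t/2$,

$$\|x_k^t-x_k\|\le n\Delta_0e^{2\kappa\omega^2\tau-\kappa\omega t}\le n\Delta_0e^{-\kappa\omega t/2}.$$

It remains to note that $1/\omega\le8n$. □

If $\ell>n$, one can simply use $n$ sequential rounds, so $O(\sqrt{n\ell})$ rounds always suffice. No common fixed point is required. For a product with $a=x_0$, nonexpansiveness gives $\Delta\le\sum_k\|S_kx_0-x_0\|$. If the steps do have a common fixed point $p$, then $\Delta\le2\|x_0-p\|$.

We turn to optimality. Let $H=\ell^2$, and consider products $S_n\cdots S_1x_0$ whose factors have a common fixed point within distance 1 of $x_0$. Let $E(n,t)$ be the infimum, over all randomized methods with $t$ rounds, of the worst-case value of $\mathbb E\|\hat x-S_n\cdots S_1x_0\|$. A subscript specifies the factors:

- $E_{\rm proj}$: projections onto closed convex sets;
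- $E_{\rm res}$: resolvents of maximal monotone operators, available for every parameter;
- $E_{\rm prox}$: proximal mappings, of which only the values are available;
- $E_{\rm firm}$: firmly nonexpansive mappings, of which only the values are available.

**Theorem 3.4.** *For $1\le t<n$, the following assertions hold:*

(i) $\Phi(n,t+1)\le E_{\rm proj}(n,t)\le E_{\rm res}(n,t)\le8n^3\,\Phi(n,t+1)$;

(ii) $\Psi(n,t+1)\le E_{\rm prox}(n,t)\le8n^3\,\Psi(n,t+1)$;

(iii) $E_{\rm firm}(n,t)\ge1/(2\sqrt n)$ *if* $t<\lfloor n/2\rfloor$.

*Algorithm 3.1, with a suitable $\omega$, satisfies the upper bounds in every real Hilbert space.*

*Proof.* The proof has five steps.

**Step 1.** We prove the upper bounds. Take $a=x_0$. Then $[y_1]=0$, and $\|y_k-a\|\le2$ for all $k$. Use Lemma 2.3(a) for resolvents and Lemma 2.3(b) for proximal mappings. In the latter case $q^2=1-\omega$. In both cases $\rho<1$ and $c\ge1-q^2$. Iterating (3.1), we get

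$$\|x_n^t-x_n\|\le\Big(\frac{8n}{1-q^2}\Big)^{1/2}q^t\rho^{-n}.$$

Choosing $q$ by Lemma 2.4 gives both upper bounds. Every resolvent of a normal cone operator is the same projection, so $E_{\rm proj}\le E_{\rm res}$.

In the remaining steps, $x_0=e_0$ and the common fixed point is $0$.

**Step 2.** We prove the lower bound in (i). Let $S_k$ be the projection onto

$$C_k=\{z:\ |\langle z,e_{i-1}-e_i\rangle|\le2\delta\ \text{ for all }1\le i\le n\text{ with }i\equiv k\ (\mathrm{mod}\ 2)\}.$$

The slabs defining $C_k$ have mutually orthogonal normals, so the projection treats them separately. If $|\langle z,e_i\rangle|\le\delta$ for all $i\ge j$, then $z$ already lies in the slabs with $i>j$. Thus (2.3) holds, with $S_{k,j}$ the projection onto the intersection of the slabs with $i\le j$.

As $\delta\to0$, the mapping $S_k$ tends uniformly to the mapping that averages the coordinates $i-1$ and $i$ for each $i\equiv k$. Under these limit mappings, the $i$th coordinate after $k$ steps is $\Phi(k,i)$. Indeed, for $i\equiv k$ Pascal's rule gives

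$$\tfrac12\big(\Phi(k-1,i-1)+\Phi(k-1,i)\big)=\Phi(k,i-1)=\Phi(k,i).$$

Coordinate $0$ is untouched when $k$ is even, and then $\Phi(k-1,0)=\Phi(k,0)$. Coordinate $n$ is untouched only when $k<n$, and then it is zero. Apply Lemma 2.5 and let $\delta\to0$.

**Step 3.** We construct proximal mappings whose iterates follow the vectors $\xi_k=\sum_i\Psi(k,i)e_i$. Note that $\xi_0=e_0$.

Fix $k\ge1$ and put $\sigma_i=\Psi(k,i)-\Psi(k,i+1)$. Since

$$\frac{\Psi(k,i+1)}{\Psi(k,i)}=\frac{2(k-i)}{2k-i}\qquad(0\le i\le k),$$

we have $\sigma_i>0$ for $1\le i\le k$, while $\sigma_i=0$ for $i=0$ and for $i>k$. Pascal's rule gives

$$2\Psi(k,i+1)=\Psi(k-1,i)+\Psi(k,i+2)\qquad(i\ge0).\tag{3.5}$$

Define

$$v_j=\sum_{i=1}^j\sigma_i(e_{i-1}-e_i),\qquad0\le j\le k.$$

The $i$th coordinate of $v_k$ is $\sigma_{i+1}-\sigma_i$. By (3.5), this equals $\Psi(k-1,i)-\Psi(k,i)$. Hence $v_k=\xi_{k-1}-\xi_k$.

Fix $\vartheta\in(0,1)$, let $K_j=\vartheta\operatorname{conv}\{v_0,\dots,v_j\}$, and set

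$$S_kz=z-P_{K_k}(z-\xi_k).$$

By Moreau's decomposition, $S_k$ is the proximal mapping of $u\mapsto\max_{v\in K_k}\langle v,u-\xi_k\rangle$. We have $v_0=0$ and $\langle\xi_k,v_j\rangle=\sum_{i=1}^j\sigma_i\sigma_{i-1}\ge0$. Therefore $P_{K_k}(-\xi_k)=0$, that is, $S_k0=0$. Moreover,

$$\|S_k\xi_{k-1}-\xi_k\|=\|v_k-P_{K_k}v_k\|\le(1-\vartheta)\|\xi_{k-1}-\xi_k\|.$$

By nonexpansiveness,

$$\|S_n\cdots S_1e_0-\xi_n\|\le(1-\vartheta)\sum_{k=1}^n\|\xi_{k-1}-\xi_k\|.\tag{3.6}$$

**Step 4.** We verify (2.3) for these mappings. Let $\delta>0$ satisfy $2\delta\le(1-\vartheta)\sigma_i$ for all $1\le i\le k\le n$. For $j\ge k$, take $S_{k,j}=S_k$. For $1\le j<k$, take

$$S_{k,j}z=z-w,\qquad w=P_{K_j}(z-\xi_k).$$

Since $K_j\subset\operatorname{span}\{e_0,\dots,e_j\}$, the components of $\xi_k$ beyond $e_j$ do not affect $w$. Thus $S_{k,j}$ depends only on $e_0,\dots,e_j$.

Suppose that $|\langle z,e_i\rangle|\le\delta$ for all $i\ge j$, and put $h=w+\xi_k-z$. As $w\in K_j$, we have $\langle w,e_j\rangle\ge-\vartheta\sigma_j$ and $\langle w,e_i\rangle=0$ for $i>j$. Consequently,

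$$\langle h,e_{i-1}-e_i\rangle\ge(1-\vartheta)\sigma_{i-1}-2\delta\ge0\qquad(j<i\le k).$$

The projection inequality gives $\langle h,\vartheta v_l-w\rangle\ge0$ for $l\le j$. For $j<l\le k$,

$$\langle h,\vartheta v_l-w\rangle=\langle h,\vartheta v_j-w\rangle+\vartheta\sum_{i=j+1}^l\sigma_i\langle h,e_{i-1}-e_i\rangle\ge0.$$

Hence $w=P_{K_k}(z-\xi_k)$, which is (2.3). Apply Lemma 2.5 and (3.6), and let first $\delta\to0$ and then $\vartheta\to1$. This proves the lower bound in (ii).

**Step 5.** We prove (iii). Put $\phi(s)=\operatorname{sign}(s)\max\{|s|-\delta,0\}$, and let every factor be

$$Sz=\frac12\Big(z+\sum_{i=0}^{n-1}\phi(\langle z,e_i\rangle)e_{i+1}\Big).$$

The sum is a nonexpansive function of $z$, so $S$ is firmly nonexpansive. Keeping only the terms with $i<j$ gives (2.3). As $\delta\to0$, the $i$th coordinate of $S^ne_0$ tends to $2^{-n}\binom ni$.

After adding idle rounds, we may assume that $t+1=\lfloor n/2\rfloor$. Lemma 2.5 then gives

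$$E_{\rm firm}(n,t)\ge2^{-n}\binom n{\lfloor n/2\rfloor}\ge\frac1{2\sqrt n}.\qquad\square$$

**Corollary 3.5.** *Let $n\to\infty$, with $\varepsilon\le1/n$ and $\ln(1/\varepsilon)=o(n)$. For each of $E_{\rm proj}$, $E_{\rm res}$ and $E_{\rm prox}$, the least $t$ with $E(n,t)\le\varepsilon$ has order $\sqrt{n\ln(1/\varepsilon)}$.*

*If in addition $\ln n=o(\ln(1/\varepsilon))$, this number is asymptotic to $\sqrt{2n\ln(1/\varepsilon)}$ in the first two cases and to $2\sqrt{n\ln(1/\varepsilon)}$ in the third.*

*Proof.* Fix $s>0$ and take $t=\lfloor s\sqrt{n\ln(1/\varepsilon)}\rfloor$. By (2.2),

$$\Phi(n,t+1)=n^{-1/2}\varepsilon^{s^2/2+o(1)},\qquad\Psi(n,t+1)=n^{-1/2}\varepsilon^{s^2/4+o(1)}.$$

Now use Theorem 3.4 and the fact that $E(n,t)$ is nonincreasing in $t$. □

We now return to algorithm (1.1).

**Theorem 3.6.** *Assume the following in (1.1), with $0<\kappa\le\frac13$:*

(i) *each pair $(\Theta_k,\varphi_k)$ satisfies the hypotheses of Lemma 2.2, each $R_i$ is maximal monotone, and their resolvents are available for every parameter;*

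(ii) *each of $A_k,B_i,F_1,F_2$ is the gradient of a convex function on $H$, and its step sizes lie in $(0,(2-3\kappa)\zeta]$, where $\zeta$ is its constant of inverse strong monotonicity;*

(iii) *each $T_i$ is a proximal mapping on $H$, or a resolvent available for every parameter, and $0<\lambda_i\le\bar\lambda<1$;*

(iv) *$f$ is $l$-Lipschitz on $H$, $V$ is self-adjoint with $V\ge\bar\gamma I$, $\gamma\ge0$, $\gamma l<\bar\gamma$, $\alpha_j,\beta_j\ge0$, and $\alpha_j\|V\|\le1-\beta_j$.*

*Let $\Delta$ bound the distance from $x_1$ to every point at which a mapping is evaluated during the first $n$ exact iterations. Put $m=M+N+1$ and $\ell=\ln(mn/\varepsilon)$, where $0<\varepsilon\le\frac12$. Then $x_2,\dots,x_{n+1}$ can be computed within $\varepsilon\Delta$ in*

$$O\big(\sqrt{mn\,\ell}+\ell\big)$$

*rounds. The implied constant depends only on $\kappa$, $\bar\lambda$ and $(\bar\gamma-\gamma l)/\|V\|$.*

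*Proof.* Take $a=x_1$. By Lemmas 2.1 and 2.2, every resolvent, projection, forward step and $T_i$ can be treated as in Algorithm 3.1, with a separate model for each occurrence.

Let $q$ be as in Lemma 2.3(c), and put $\chi=e^{4\kappa\omega^2}$ and $\Delta_0=2\Delta/\sqrt\omega$. Choose $\omega_0\in(0,\frac12]$ so that, for all $\omega\le\omega_0$,

$$\bar\lambda\chi\le\frac{1+\bar\lambda}2,\qquad q\ge1-\frac{\bar\gamma-\gamma l}{\|V\|}.\tag{3.7}$$

The constants $c_1,c_2,c_3$ below depend only on the three quantities named in the theorem.

**Step 1.** We estimate the error in $W_jGv_j$. The point $w_j=Gv_j$ is obtained from $x_j$ by at most $4m$ steps. By (3.4),

$$[w_j]\le\chi^{4m}\big([x_j]+4m\Delta_0\big).$$

In the same way,

$$[U_{j,i}w_j]\le\lambda_i\chi\big([U_{j,i+1}w_j]+\Delta_0\big)+(1-\lambda_i)[w_j].$$

Downward induction on $i$ gives

$$[U_{j,i}w_j]\le\frac{(1-\bar\lambda)[w_j]+\bar\lambda\chi\Delta_0}{1-\bar\lambda\chi}.$$

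Hence both $[x_j]$ and $[W_jw_j]$ are at most $Q_j:=e^{c_1m\omega^2}([x_j]+c_1m\Delta_0)$.

**Step 2.** We treat the viscosity term. Put $V'=\|V\|I-V$, so that $\|V'\|\le\|V\|-\bar\gamma$. The argument of the last projection in (1.1) is

$$y=\beta_jx_j+(1-\beta_j-\alpha_j\|V\|)W_jw_j+\alpha_j\gamma f(x_j)+\alpha_jV'W_jw_j .$$

In sweep $t$, use the values of $f$ and $V'$ at their inputs from sweep $t-1$, or at $a$ when $t=1$. These values are computed in round $t$.

An $L$-Lipschitz mapping $F$ treated in this way satisfies $[Fv]\le Lq^{-1}([v]+\Delta)$. By (3.7) and $\alpha_j\|V\|\le1$,

$$[y]\le(1-\alpha_j\|V\|)Q_j+\frac{\alpha_j}{q}\big(\gamma l+\|V\|-\bar\gamma\big)(Q_j+\Delta)\le Q_j+\Delta .$$

Thus $[x_{j+1}]\le\chi(Q_j+\Delta+\Delta_0)$.

**Step 3.** Since $[x_1]=0$, induction gives, for $j\le n+1$,

$$\|x_j^t-x_j\|\le c_2mn\,\Delta\,\omega^{-1/2}\exp\big(c_2mn\omega^2-\kappa\omega t\big).$$

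Take $\omega=\min\{\omega_0,\sqrt{\ell/(mn)}\}$ and $t=\lceil c_3\ell/\omega\rceil$ with $c_3$ large enough. □

**Example 3.7.** Let $\psi_1,\dots,\psi_n$ be convex functions with $L$-Lipschitz gradients, let $0<h\le1/L$, and consider

$$y_{k+1}=y_k-h\nabla\psi_k(y_k)+b_{k+1}.$$

This covers stochastic gradient descent and the Langevin algorithm for a convex potential, once the random choices have been drawn. Here $\theta_k=hL$, so the depth is $LT$, where $T=nh$ is the time horizon.

Theorem 3.3 reproduces the whole path in $O(\sqrt{LT\,\ell}+\ell)$ rounds of gradient evaluations, with $\ell=\ln(n/\varepsilon)$. Picard iteration on successive intervals of length $O(1/L)$ uses at least a constant multiple of $LT$ rounds. For a fixed horizon, reducing $h$ affects our bound only through the logarithm.

*Remark 3.8.* The results relate to earlier work, and are limited, in the following ways.

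(a) Theorem 3.1 of [7] concerns the limit of (1.1). Theorem 3.6 reproduces its iterates, without assuming that a common solution exists or that the parameters have bounded variation. Neither the $R_i$ nor $f$ needs a potential.

(b) The gradient assumption on forward steps cannot be dropped from Theorem 3.3. The mapping in Step 5 of Theorem 3.4 is the forward step $I-B$ of the 1-inverse strongly monotone mapping $B=I-S$.

(c) For steps of resolvent type, Algorithm 3.1 is the Peaceman–Rachford method of Lions and Mercier [16], applied to all the equations (1.2) at once. Alternating local nonlinear and global linear stages over a whole time interval is also the principle of Ladevèze's method [13].

(d) For steps of proximal type, (3.2) is a weighted convexity inequality of the kind used in [14]. The relation $q=1-\sqrt{1-\rho}$ in Lemma 2.3(b) corresponds to the rate of the triple momentum method [20]. Momentum is combined with an implicit linear part in [8]. Those works compute a minimizer or a zero, whereas here the square-root gain applies to the entire trajectory of an arbitrary sequence of steps.

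(e) The alternating chain in Step 2 of Theorem 3.4 comes from [4, 21]. The simplices in Step 3 are modelled on the hard functions of Drori and Taylor [9]. The recursion (3.5) links $n$ different such functions and produces the sharp constant.

(f) We count rounds of exact evaluations. Algorithm 3.1 uses $nt$ evaluations in total, against $n$ for sequential execution, and we do not determine the best trade-off between the two costs. The lower bounds are proved in infinite dimension. For accuracies coarser than $1/n$, we do not claim that the logarithmic factors are optimal.
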